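# A Hessian-Aware Action for the Escape of SGD at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The escape time of Stochastic Gradient Descent (SGD) is well understood when the stepsize $\eta$ is small compared with the inverse curvature. Neural networks, however, are often trained at the edge of stability, where the two are comparable. We determine the exponential rate of the escape time in this regime, for SGD with Gaussian gradient noise near a self-stabilizing valley of any dimension. The rate is the least value of a new continuous-time action. It adds to the Freidlin–Wentzell action the running cost $\sum_i\log^+|1-\eta\lambda_i|$, where $\lambda_i$ are the Hessian eigenvalues, and it allows free jumps along the catapult orbits of gradient descent.

As a result, SGD can be trapped for an exponentially long time at a point that is not stationary for the loss, with an escape exponent that stays bounded as the noise variance tends to zero. Loss spikes at such a point obey an Arrhenius law whose temperature is, to leading order, independent of the noise covariance. For scale-invariant losses with weight decay, the escape exponent is a single integral, and the temperature is proportional to the sharpness of the minimum.

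## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a smooth objective, minimized by SGD with a constant stepsize $\eta$ and Gaussian gradient noise:

$$x_{k+1}=x_k-\eta\nabla f(x_k)+\eta\,\Sigma(x_k)^{1/2}\zeta_k,\qquad \zeta_k\sim\mathcal N(0,I)\ \text{i.i.d.}\tag{1}$$

On a non-convex objective, the outcome of training depends on how long the iterates remain in each region and on how sharpness affects that time.

**Existing escape laws and their range.** The usual approach replaces (1) by a stochastic differential equation (SDE). For $\Sigma=\sigma^2I$ it yields Kramers' law: climbing a loss difference $\Delta$ takes a time of order $\exp(\Delta/T)$, at temperature $T=\eta\sigma^2/2$.

Li, Shen, Zhang and He (2024) showed that the standard SDEs mispredict escape once $\eta\nabla^2f$ is of order one. This is the scaling suggested by the edge of stability, where $\eta\lambda_{\max}\approx2$ (Cohen et al., 2021). Their Hessian-aware SDE reproduces SGD on a class of quadratics. On general objectives it requires $\eta\lambda_{\max}<1$, and their escape estimate in this scaling concerns the SDE near a saddle. This leaves a question open:

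> *How long does SGD itself take to escape when the stepsize reaches the stability threshold, and which continuous-time object governs the escape?*

**Our contributions.** We answer this question in the same scaling.

- **A Hessian-aware action.** We introduce an action for paths along a valley of the loss. A path may enter the linearly unstable region at a cost set by the Hessian spectrum, and may then jump for free along a catapult.
- **The escape exponent.** The least action gives the exponential rate of the escape time of the discrete algorithm (Theorem 3). Any number of directions may be unstable, provided that eigenvalues cross the threshold one at a time.
- **A temperature that does not depend on the noise.** At the edge of stability, loss spikes have temperature $4|\nabla f|/(\eta|\nabla\lambda_{\max}|)$ to leading order, with both gradients taken along the valley (Theorem 8).
- **Sharpness in the exponent.** For scale-invariant losses with weight decay we evaluate the least action (Theorem 9). Sharp minima are hotter than flat ones, even under constant isotropic noise.

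### 1.1 Related Work

**Escape times.** Exit problems for small-noise diffusions are treated by Freidlin and Wentzell (2012), and were applied to SDE models of SGD by Xie et al. (2021). Azizian et al. (2024, 2025) obtain exponents for the discrete algorithm as $\eta\to0$ with $f$ fixed, so that $\eta\nabla^2f\to0$. Kifer (1990) treats random perturbations of a fixed map. In our setting that theory resolves times of order $\exp(c/\eta^2)$ and assigns zero cost to all motion along the valley. The escapes studied here occur at times $\exp(c/\eta)$.

**Edge of stability.** Catapults were described by Lewkowycz et al. (2020). Self-stabilization was analyzed by Damian et al. (2023), and for scale-invariant losses by Lyu et al. (2022). Central flows (Cohen et al., 2025) and related models (Regis and Chewi, 2026; Marion, 2026) describe typical trajectories. Liao et al. (2026) study how noise shifts the typical sharpness. Gess and Heydecker (2026) study rare spikes caused by random sample curvature in a shallow network, which is a different mechanism from ours. We know of no earlier escape exponent for SGD at or beyond the stability threshold.

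**Ideas that we borrow.** The sum of positive Lyapunov exponents is the classical rate of escape from a hyperbolic fixed point (Bowen and Ruelle, 1975; Kifer, 1981), and Lemma 13 is a volume lemma of that kind. Berglund and Gentz (2002) bound the delay of a noisy one-dimensional bifurcation by the accumulated instability. The nearly conserved quantity behind Lemma 2 is a special case of the one in Damian et al. (2023). Subsolutions of Hamilton–Jacobi equations are a standard tool for exit problems (Evans and Ishii, 1985).

### 1.2 Paper Structure

Section 2 fixes the setting and Section 3 defines the action. Section 4 states the main theorem and the steps of its proof. Section 5 derives explicit laws, and Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

We take $f=\eta^{-1}g+r$, where $g$, $r$ and $\Sigma\succ0$ are smooth and independent of $\eta$. Thus $\eta\nabla^2f\to\nabla^2g$. Put

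$$G(x)=x-\nabla g(x),\qquad M(x)=I-\nabla^2g(x),\qquad q(x)=|\nabla g(x)|^2 .$$

Then (1) reads $x_{k+1}=G(x_k)+\eta\big(-\nabla r(x_k)+\Sigma(x_k)^{1/2}\zeta_k\big)$.

Let $D$ be a bounded open set and $\tau=\min\{k:x_k\notin D\}$. Fix a bounded open set $\Omega\supset\bar D$ and a compact neighborhood $D'\subset\Omega$ of $\bar D$. The coefficients matter only near $\bar\Omega$, so we take $g$, $r$ and $\Sigma-I$ compactly supported. Positive constants $c,C$ do not depend on $\eta$ and may change between lines.

### 2.2 The Large-Stepsize Regime

**Assumption 1 (valley).** The set $\mathcal M=\{z\in\Omega:\nabla g(z)=0\}$ is a smooth submanifold, and $\ker\nabla^2g(z)=T_z\mathcal M$. Wherever $2$ is an eigenvalue of $\nabla^2g(z)$, it is simple, and its branch $\lambda$ has nonzero gradient $\nabla\lambda$ along $\mathcal M$.

Let $P_z$ be the orthogonal projection onto $T_z\mathcal M$. For $z\in\mathcal M$ define

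$$b(z)=-P_z\nabla r(z),\qquad A(z)=P_z\Sigma(z)P_z\big|_{T_z\mathcal M},\qquad \chi(z)=\sum_{i=1}^d\log^+\big|1-\lambda_i(\nabla^2g(z))\big| .$$

The *stable set* is $\mathcal S=\{\chi=0\}$. The points where $2$ is an eigenvalue form a hypersurface $\Gamma$ of $\mathcal M$, and the *edge* is $\Gamma_0=\Gamma\cap\mathcal S$.

Near $\Gamma$ we use coordinates $(s,w)$ on $\mathcal M$. Here $w\in\Gamma$ is the nearest point and $s$ is the signed distance, positive where $\lambda>2$. We write $\mathcal S_\alpha=\mathcal S\cup\{(s,w):w\in\Gamma_0,\ 0<s\le\alpha\}$.

**Assumption 2 (self-stabilization).** There is a smooth function $\Phi$ with $\Phi(G(x))\le\Phi(x)-q(x)$ for all $x\in\Omega$.

We may take $\Phi\ge0$ with compact support. The assumption rules out cycles and chaos for $G$, but it permits the loss to increase.

**Lemma 1.** Assumption 2 holds in each of these cases:

1. $\nabla^2g\preceq LI$ everywhere, for some $L<2$.
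2. $g$ is scale invariant on $\Omega$, that is, $x\cdot\nabla g(x)=0$. No bound on the Hessian is needed.
3. Assumption 1 holds and $\Omega$ is a sufficiently small ball around a point of $\mathcal M$.

Call $z\in\mathcal S$ a *rest point* if $b(z)=0$, or if $z\in\Gamma_0$ and $b(z)=\mu\nabla\lambda(z)$ for some $\mu>0$. These are the Karush–Kuhn–Tucker points for minimizing $r$ over $\mathcal S$.

**Assumption 3 (single trap).** There is exactly one rest point $z_*$ in $\bar D$, and $z_*\in D$.

## 3 Catapults and the Hessian-Aware Action

An *orbit* is a sequence with $\gamma_{j+1}=G(\gamma_j)$. Its *mass* is $m(\gamma)=\sum_j|\gamma_{j+1}-\gamma_j|^2$. By Assumption 2, an orbit in $\Omega$ lowers $\Phi$ by at least its mass.

A *launch* from $z\in\mathcal M$ is a nonconstant orbit $(\gamma_j)_{j\le0}$ with $\gamma_j\to z$ as $j\to-\infty$. A *catapult* from $z$ to $z'\in\mathcal M$ is a nonconstant orbit $(\gamma_j)_{j\in\mathbb Z}$ with limits $z$ at $-\infty$ and $z'$ at $+\infty$.

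Near $\Gamma$, catapults are approximate reflections. Given constants $s_0$ and $C$, call a catapult *small* if it starts at $z=(s,w)$ with $0<s\le s_0$, stays within $Cs$ of $z$, lands within $Cs^2$ of $(-s,w)$, and satisfies

$$s/C\le m(\gamma)\le Cs,\qquad \big|\max_jg(\gamma_j)-g(z)-2s^2\big|\le Cs^3 .\tag{2}$$

**Lemma 2.** Under Assumptions 1 and 2, there are $s_0,m_0,C>0$ with $Cs_0<1$ such that:

1. Every infinite forward or backward orbit in $D'$ converges to a point of $\mathcal M$. There is a launch from every $z$ with $\chi(z)>0$.
2. A small catapult starts from every $(s,w)\in D'$ with $0<s\le s_0$.
3. Every catapult in $D'$ of mass at most $m_0$ is small.
4. Every launch from $\mathcal S_{s_0}\cap D'$ continues to a small catapult, which lands in $\mathcal S$. In particular, there is no launch from $\mathcal S\cap D'$.

> **Definition (Hessian-aware action).** A *path* is a finite concatenation of $C^1$ arcs $\phi$ in $\mathcal M$ and of catapults. It may finish with a launch, whose last point is then the endpoint of the path. Catapults and launches take no time and cost nothing. The action is the integral over the arcs,
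> $$I=\int\Big[\tfrac12\big(\dot\phi-b(\phi)\big)^\top A(\phi)^{-1}\big(\dot\phi-b(\phi)\big)+\chi(\phi)\Big]dt .\tag{3}$$

The first term in (3) is the Freidlin–Wentzell cost of moving along the valley. The second is the cost of keeping the unstable oscillations small. Informally, (3) describes a diffusion on $\mathcal M$ that is catapulted at rate $\chi/\eta$, with time $t=k\eta$.

We will use the Hamiltonian

$$H(z,p)=-p\cdot\nabla r(z)+\tfrac12p^\top\Sigma(z)p .$$

For tangent $p$, it is the Legendre transform of the first term of (3).

## 4 Escape Time Analysis

### 4.1 The Escape Exponent

Let $V^-$ be the infimum of the action over paths from $z_*$ to $D^c$, and $V^+$ the infimum over paths from $z_*$ to $\bar D^{\,c}$. A path can be stopped once it reaches its target, so both numbers depend only on the coefficients near $\bar D$.

**Theorem 3.** Let Assumptions 1–3 hold, and let $x_0\to z_*$ as $\eta\to0$. Then

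$$V^-\le\liminf_{\eta\to0}\eta\log\mathbb E\tau\le\limsup_{\eta\to0}\eta\log\mathbb E\tau\le V^+ .$$

Moreover, $\mathbb P(\eta\log\tau\le\ell)\to0$ for every $\ell<V^-$, and $\mathbb P(\eta\log\tau\ge\ell)\to0$ for every $\ell>V^+$.

The two bounds agree except on exceptional domains. Indeed, if $\bar D_t\subset D_{t'}$ for $t<t'$, then $V^+(D_t)\le V^-(D_{t'})$. Hence $V^-(D_t)=V^+(D_t)$ for all but countably many $t$.

**Remark (dependence on the noise).** If $\chi=0$ on $\mathcal M\cap\bar D$, there are no catapults. The exponent is then the Freidlin–Wentzell one, and replacing $\Sigma$ by $\Sigma/B$ multiplies it by the batch size $B$. Suppose instead that the solution of $\dot\phi=b(\phi)$, $\phi_0=z_*$, lies outside $\bar D$ at time $T$. Then

$$V^+\le\int_0^T\chi(\phi_t)\,dt\qquad\text{for every }\Sigma .\tag{4}$$

In that case no increase of the batch size raises the exponent above a fixed value.

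### 4.2 Steps of the Proof

Assumptions 1–3 are in force in this subsection. The first step shows that $z_*$ is the only trap.

**Lemma 4.**

1. Let $\omega\ge0$ be continuous on $\mathcal M$ with $\omega(z_*)>0$. There are $T,c_0>0$ such that every path in $\bar D$ of duration $T$ satisfies $I+\int\omega(\phi)\,dt\ge c_0$.
2. From any $z\in\mathcal M\cap\bar D$, the infimum of the action needed to reach $\bar D^{\,c}$ is at most $V^+$.

SGD can follow any path at the cost of its action. This gives one half of Theorem 3.

**Proposition 5.** For every $\ell>V^+$ there is $T$ such that $\inf_{x\in D}\mathbb P_x(\tau\le T/\eta)\ge e^{-\ell/\eta}$ for all small $\eta$.

For the other half we must exclude every cheaper route, including those made of very many tiny catapults. We do this by turning the least action into a smooth Lyapunov function on $\mathbb R^d$.

**Lemma 6.** Let $0<\ell<V^-$ and $\varepsilon>0$. There are a bounded smooth Lipschitz function $W$ and constants $\varepsilon_0,\rho,c>0$ such that, with $\psi=W\circ G-W+\varepsilon_0q$:

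- **(B1)** $\psi\le0$ on $\bar D\cap\{q\le\rho\}$.
- **(B2)** $\sum_j\psi(\gamma_j)<0$ for every catapult in $\bar D$. Also $\sum_{j<0}\psi(\gamma_j)<0$ for every launch with $\gamma_j\in\bar D$ for $j<0$ and $\gamma_0\notin D$.
- **(B3)** $W(z_*)<\varepsilon$, and $W\ge\ell$ outside $D$.
- **(B4)** $H(z,\nabla W(z))\le\chi(z)-c$ for all $z\in\mathcal M$ with $\varepsilon\le W(z)\le\ell-\varepsilon$.

**Proposition 7.** For $0<\ell<V^-$ and $\varepsilon>0$, we have $\mathbb P\big(\tau\le e^{(\ell-5\varepsilon)/\eta}\big)\to0$ as $\eta\to0$ and $x_0\to z_*$.

## 5 Explicit Escape Laws

### 5.1 The Temperature of the Edge of Stability

**Theorem 8.** Let Assumption 1 hold near $z_*\in\Gamma_0$. Suppose that $b(z_*)=\mu\nabla\lambda(z_*)$ with $\mu>0$, and that $z_*$ is a nondegenerate local minimum of $r|_{\Gamma}$. (The last condition is empty if $\dim\mathcal M=1$.) Let $B$ be a sufficiently small open ball around $z_*$. Then Theorem 3 applies to $B$ and to each set

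$$D_h=\{x\in B:g(x)-g(z_*)<h\},\qquad h>0 .$$

We have $V^-(B)>0$, and as $h\to0$,

$$V^\pm(D_h)=\frac{h}{4\mu}+O(h^{3/2}).$$

Since $b(z_*)\ne0$, the loss $f$ has no stationary point near $z_*$ for small $\eta$. SGD nevertheless stays in $B$ for an exponentially long time.

For small $h$, leaving $B$ takes much longer than leaving $D_h$. The exit from $D_h$ is therefore, with high probability, a spike of height $\Delta\approx h/\eta$ in the loss. Its waiting time is $\exp\big((1+O(\sqrt h))\Delta/T_{\rm edge}\big)$, where

$$T_{\rm edge}=4\mu\sim\frac{4\,|\nabla_{\mathcal M}f|}{\eta\,|\nabla_{\mathcal M}\lambda_{\max}(\nabla^2f)|}.$$

Thus the temperature is four times the Lagrange multiplier of the stability constraint. The covariance $\Sigma$ enters only the correction term.

### 5.2 Scale-Invariant Losses with Weight Decay

Let $g(x)=L(x/|x|)$ for a smooth function $L$ on the unit sphere. Let $r(x)=|x|^2/2$ and $\Sigma=\sigma^2I$. Then (1) is SGD on a normalized model with unit learning rate and weight decay $\eta$.

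Let $\theta_*$ be a local minimum of $L$ with Hessian eigenvalues $\beta_1>\dots>\beta_{d-1}>0$. Let $O$ be an open neighborhood of $\theta_*$ whose closure contains no other critical point. Put $t_0=\sqrt{\beta_1/2}$, fix $t_1\in(0,t_0)$, and let

$$D=\{t\theta:\theta\in O,\ t_1<t<R\}.$$

Let $t^-$ be the supremum of the radii $t\in[t_1,t_0]$ such that some launch from $t\theta_*$ leaves the cone over $O$. Set $t^-=t_1$ if there is none. Define $t^+$ in the same way with $\bar O$. These radii are determined by noiseless gradient descent.

**Theorem 9.** Theorem 3 applies with $z_*=t_0\theta_*$, and for all sufficiently large $R$,

$$V^\pm=\int_{t^\pm}^{t_0}\frac{2\chi(t)}{t+\sqrt{t^2+2\sigma^2\chi(t)}}\,dt,\qquad \chi(t)=\sum_i\log^+\Big|1-\frac{\beta_i}{t^2}\Big| .$$

As $\sigma\to0$, this integral increases to the finite limit $\int_{t^\pm}^{t_0}\chi(t)\,dt/t$. Theorem 8 also applies, with $T_{\rm edge}=\beta_1/2$.

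A small rise $h$ of the normalized loss therefore takes about $\exp\big(2h/(\eta\beta_1)\big)$ steps. This is exponentially shorter at a sharper minimum, although the noise is the same at all minima.

## 6 Conclusion and Future Work

At large stepsizes, the escape of SGD is governed by an action with two features absent from the diffusion theory of the valley: a running cost given by the unstable Hessian spectrum, and free catapults. They produce traps at non-stationary points and a temperature set by the geometry of the loss.

Our results give exponents, not prefactors. They assume Gaussian gradient noise with covariance of order one, so they do not cover order-one minibatch fluctuations of $\eta\nabla^2f$. Simultaneous eigenvalue crossings, and maps $G$ with cycles, also remain open.

## Appendix A Dynamics Near the Valley

If $x\in D'$ and $q(x)$ is small, write $x=z+y$, where $z$ is the nearest point of $\mathcal M$. By Assumption 1,

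$$q(x)=|\nabla^2g(z)y|^2+O(|y|^3)\asymp|y|^2 .$$

Decompose $G(x)=z'+y'$ in the same way. The vector $M(z)y$ is normal to $\mathcal M$ at $z$, so Taylor's formula gives

$$z'=z+Q_z(y)+O(|y|^3),\qquad y'=M(z)y+O(|y|^2),\tag{5}$$

where $Q_z(y)=-\frac12P_z\nabla^3g(z)[y,y]$. Near $\Gamma$, let $u(z)$ be a unit eigenvector for $\lambda(z)$. Then $Q_z(u)=-\frac12\nabla\lambda(z)$.

The function $N(x)=|y|^2-|M(z)y|^2$ satisfies

$$N(G(x))-N(x)=-|(I-M(z)^2)y|^2+O(|y|^3).\tag{6}$$

For $y\ne0$, the leading term vanishes only when $z\in\Gamma$ and $y$ is parallel to $u(z)$.

### A.1 Proof of Lemma 1

In case 1, take $\Phi=g/(1-L/2)$. In case 2, take $\Phi=-|x|^2$, since $|G(x)|^2=|x|^2+q(x)$.

In case 3, let $z_0$ be the center of the ball. If $z_0\notin\Gamma$, a multiple of $N$ works by (6). If $z_0\in\Gamma$, the increment of $\lambda(z)+KN(x)$ is

$$\nabla\lambda\cdot Q_z(y)-K|(I-M^2)y|^2+O(|y|^3).$$

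At $z_0$, the first term equals $-\frac12|\nabla\lambda|^2|y|^2$ on the kernel of the second. For large $K$, the quadratic part is therefore negative definite at $z_0$, and hence nearby. A multiple of this function works. ∎

### A.2 Proof of Lemma 2

We use two standard facts about a fixed point $z_0$ of a $C^4$ map (Hirsch et al., 1977; Iooss, 1979).

- If some multiplier has modulus greater than one, a nonconstant backward orbit converges to $z_0$.
- There is a locally invariant $C^4$ center manifold $\mathcal C$, tangent at $z_0$ to the eigenspace of the multipliers of modulus one. It contains every two-sided orbit that stays near $z_0$. If no multiplier has modulus greater than one, it also contains every backward orbit that stays near $z_0$.

An orbit in $D'$ has finite mass. By (5), $y_j\to0$ and $\sum|z_{j+1}-z_j|<\infty$ along its tails. Together with the first fact, this proves item 1.

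By (5) again, a catapult of small mass has small diameter. By compactness, it suffices to prove items 2–4 near one point $z_0\in\mathcal M$. The manifold $\mathcal C$ contains a neighborhood of $z_0$ in $\mathcal M$. If $z_0\notin\Gamma$, the two have the same dimension. All nearby orbits in $\mathcal C$ are then constant, and there is nothing to prove.

Let $z_0\in\Gamma$. For nearby $z\in\mathcal M$, the space $T_z\mathcal C$ is invariant under the symmetric matrix $M(z)$. By continuity it equals $T_z\mathcal M\oplus\mathbb Ru(z)$. Use $(z,a)$, with $a=u(z)\cdot y$, as coordinates on $\mathcal C$. Then $y=au(z)+O(a^2)$, and

$$z'=z-\tfrac12a^2\nabla\lambda(z)+O(|a|^3),\qquad a'=(1-\lambda(z))a+c_2(z)a^2+O(|a|^3).$$

Put $\kappa=|\nabla\lambda(w)|$ and $R^2=s^2+a^2/2$. In the second iterate of $a$, the coefficient of $a^2$ is $c_2(1-\lambda)(2-\lambda)=O(|s|)$. Two steps therefore give

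$$a''=a\big(1+2\kappa s+O(R^2)\big),\qquad s''=s-\kappa a^2+O(Ra^2),\qquad w''=w+O(Ra^2).$$

It follows that $R''^2-R^2=O(R^2a^2)$. Hence, for $a\neq0$,

$$s-s''\asymp a^2,\qquad |\log R''-\log R|\le C(s-s''),\qquad |w''-w|\le CR\,(s-s'').\tag{7}$$

Consider a launch in $\mathcal C$ from a point $(s,w)$ near $z_0$, continued forward. By (7), $\log R$ has small total variation while the orbit remains near $z_0$. So $s\ne0$, and $R$ stays within a factor two of $|s|$. The orbit thus remains within $C|s|$ of its starting point. Its first coordinate decreases at each double step, so it converges to some $(s_1,w_1)$ with $s_1<s$.

Summing (7) gives

$$\big||s_1|-|s|\big|+|w_1-w|\le C|s|\,(s-s_1).$$

For small $|s|$ this is impossible if $s$ and $s_1$ have the same sign. Hence $s>0$, $s_1=-s+O(s^2)$ and $w_1=w+O(s^2)$. The mass is comparable to $\sum a_j^2\asymp s$.

Along the orbit, $R=s+O(s^2)$, and the first coordinate crosses zero in steps of size $O(s^2)$. So $\max a_j^2=2s^2+O(s^3)$. Since $g-g(z)=a^2(1+O(R))$, we obtain (2).

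Thus every launch in $\mathcal C$ from near $z_0$ continues to a small catapult. Item 2 follows from the first fact, applied to $G|_{\mathcal C}$. Items 3 and 4 follow from the second. ∎

## Appendix B Escape Time Analysis

Nearby points of $\mathcal M$ can be joined by a unit-speed geodesic, whose action is at most $C$ times their distance. Consequently, the least action to reach a point of $\mathcal M$ is, on each component, either infinite or locally Lipschitz. At points of differentiability, comparison with short arcs shows that its gradient $p$ satisfies $H(z,p)\le\chi(z)$.

### B.1 Proofs for Section 4

**Proof of Lemma 4.** *Item 1.* On $\Gamma_0$ let $b_n=b\cdot\nabla s$. By Assumption 3 there is $c_1>0$ such that

$$|b|^2+\omega\ge4c_1\ \text{ on }\mathcal S\cap\bar D,\qquad |b|^2-(b_n)_+^2+\omega\ge4c_1\ \text{ on }\Gamma_0\cap\bar D .$$

Choose a smooth $\mu_1>(b_n)_+$ on $\Gamma_0$ with $\mu_1|b_n|\le(b_n)_+^2+c_1$. Choose $\beta\in C_c^\infty(\mathbb R)$ with $\beta'(0)=1$ and $|\beta'|\le1$. For small $\delta$, set $\tilde r=r+\mu_1(w)\,\delta\beta(s/\delta)$ near $\Gamma_0$, and $\tilde r=r$ elsewhere.

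Near $\Gamma_0$ we have $b\cdot\nabla\tilde r=-|b|^2+\mu_1\beta'b_n+O(\delta)$. On $\Gamma_0$ we have $\partial_s\tilde r=\mu_1-b_n>0$. Take $\delta$ small and then $\alpha$ small. It follows that

$$b\cdot\nabla\tilde r\le\omega-c_1\quad\text{on }\mathcal S_\alpha\cap\bar D,$$

and, by Lemma 2, that every catapult from this set lowers $\tilde r$.

Suppose a path in $\bar D$ of duration $T>1$ has $I+\int\omega<c_0$. Outside $\mathcal S_{\alpha/2}$, the function $\chi$ is bounded away from zero. If $c_0$ is small, the path therefore visits $\mathcal S_{\alpha/2}$ before time $1$.

After that it stays in $\mathcal S_\alpha$. Indeed, catapults from this set land in $\mathcal S$, so leaving it requires crossing $\{\alpha/2\le s\le\alpha\}$ along arcs. There the integrand of (3) is at least $c(\alpha)|\dot\phi|$, so a crossing costs more than $c_0$ if $c_0$ is small.

By Cauchy–Schwarz, $\tilde r$ then drops by at least $c_1(T-1)-c_0-C\sqrt{Tc_0}$. For large $T$ this exceeds the oscillation of $\tilde r$, a contradiction.

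*Item 2.* We may assume that the least action from $z$ to $\bar D^{\,c}$ is positive. Let $Z\subset\mathcal M$ be the set of points reachable from $z$ with arbitrarily small action. It is a compact subset of $\bar D$.

Let $z_1$ minimize $\Phi$ on $Z$. If $\chi(z_1)>0$, there is a launch from $z_1$. Its continuation cannot leave $\bar D$, so it is a catapult and lowers $\Phi$, contradicting minimality. Hence $z_1\in\mathcal S$.

From $z_1$, follow $\dot\phi=b(\phi)$, and take a small catapult whenever the path reaches $s=\alpha$. Up to time $T$ this uses finitely many catapults and has action $O(\alpha T)$. For small $\alpha$ the path stays in $\bar D$, so by item 1 it visits $\{\omega>0\}$. This can be an arbitrarily small neighborhood of $z_*$. Hence $z_*\in Z$, which proves the claim. ∎

**Proof of Proposition 5.** The *price* of a step $\bar x\to\bar x'$ is $\eta+\eta^{-1}|\bar x'-G(\bar x)|^2$. A step along an orbit has price $\eta$. Two points of $\mathcal M\cap D'$ at a small distance $\delta$ can be joined at price $O(\delta+\eta)$, by steps of length at most $\eta$ along a geodesic.

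Fix $\varepsilon>0$ and a finite $\varepsilon$-net of $\mathcal M\cap\bar D$. By Lemma 4, each net point has a path to $\bar D^{\,c}$ of action at most $V^++\varepsilon$. Stop each path just after it first leaves $\bar D$.

Given $x\in D$, we build a deterministic sequence starting at $x$. Let $n=\lceil\eta^{-7/8}\rceil$. If the orbit of $x$ gets farther than $\sqrt\eta$ from $\bar D$ within $n$ steps, follow it until then and stop.

Otherwise, Lemma 11 leads from $x$, at price $o(1)$, to a point of $\mathcal M$ within $o(1)$ of $\mathcal M\cap\bar D$. Join this point to a net point at price $O(\varepsilon)$. Then follow the path of that net point as follows.

- Sample each arc at multiples of $\eta$.
- For a catapult, apply Lemma 11 on the index ranges $[-2n,-n]$ and $[n,2n]$, and follow the orbit in between. The resulting endpoints on $\mathcal M$ tend to those of the catapult, so the total price, including the joins, is $o(1)$.
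- For a final launch, do the same with its backward tail.

In both cases the sequence has at most $T/\eta$ steps, with $T$ independent of $x$, and ends farther than $\sqrt\eta$ from $\bar D$. Lemma 10 gives

$$\mathbb P_x(\tau\le T/\eta)\ge\exp\big(-(V^++C\varepsilon+o(1))/\eta\big)$$

uniformly in $x$, with $C$ independent of $\varepsilon$. ∎

**Proof of Lemma 6.** *Step 1: a Lipschitz function on the valley.* Let $V(z)$ be the least action from $z_*$ to $z\in\mathcal M$. Apply Lemma 4 with $\omega$ supported in $\{V<\varepsilon/2\}$. Let $V_1(z)$ be the infimum of

$$I+\int(\omega-c_0/T)\,dt$$

over all paths in $\bar D$ ending at $z$. Cutting a path into pieces of duration $T$ shows that $-c_0\le V_1\le0$. Like $V$, the function $V_1$ is locally Lipschitz on $\mathcal M\cap D$. It satisfies $H(z,\nabla V_1)\le\chi+\omega-c_0/T$ almost everywhere.

Choose $\theta\in(0,1)$ so small that $\ell'=(\ell+\theta c_0)/(1-\theta)<V^-$. Define

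$$U=\min\{\ell,\ (1-\theta)V+\theta V_1\}\ \text{ on }\mathcal M\cap\bar D,\qquad U=\ell\ \text{ elsewhere on }\mathcal M .$$

Then $U=\ell$ outside the compact set $K=\{V\le\ell'\}\subset\mathcal M\cap D$, and $U$ is Lipschitz. By convexity of $H$,

$$H(z,\nabla U)\le\chi+\theta(\omega-c_0/T)\quad\text{a.e. on }\{U<\ell\}.\tag{8}$$

The function $U$ does not increase along any catapult. This is clear if $U=\ell$ at the start. Otherwise the start has $V<V^-$, so the catapult lies in $D$, and neither $V$ nor $V_1$ increases. Lemma 2 now gives

$$U(-s,w)\le U(s,w)+Cs^2\quad\text{for small }s\ge0.\tag{9}$$

*Step 2: smoothing that respects the reflection.* Define $U_\delta$ by mollifying at scale $\delta$. In a fixed collar of $\Gamma$, average over $w$ with a smooth probability kernel independent of $s$. Then convolve in $s$ with a smooth even probability kernel $k$ that decreases on $\mathbb R_+$. Away from $\Gamma$, mollify in charts, and patch with a fixed partition of unity.

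As $\delta\to0$, we have $U_\delta\to U$ uniformly, with bounded gradients. Also $U_\delta=\ell$ outside an $O(\delta)$-neighborhood of $K$. Each $\nabla U_\delta(z)$ is within $o(1)$ of an average of nearby gradients of $U$. So (8) holds for $U_\delta$, up to $o(1)$, on $\{U\le\ell-\varepsilon/2\}$.

Fix $\varepsilon_1>0$. By (9), the odd function $F(s)=U(s,w)-U(-s,w)+\varepsilon_1s$ is nonnegative for small $s\ge0$. The same holds after smoothing, because

$$(k*F)(s)=\int_0^\infty\big(k(s-s')-k(s+s')\big)F(s')\,ds' .$$

Hence there is $s_1>0$, independent of small $\delta$, such that

$$U_\delta(-s,w)\le U_\delta(s,w)+\varepsilon_1s\quad(0\le s\le s_1).\tag{10}$$

In particular, $\partial_sU_\delta\ge-\varepsilon_1/2$ on $\Gamma$.

Given $\varepsilon_0>0$, take $\varepsilon_1$ small and then $\delta$ small. We claim that every catapult in $\bar D$ from $z$ to $z'$ satisfies

$$U_\delta(z')\le U_\delta(z)+\varepsilon_0m(\gamma).\tag{11}$$

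Below a mass threshold independent of $\delta$, the catapult is small. By (10), its increment is then at most $\varepsilon_1s+Cs^2$, which is at most $\varepsilon_0m(\gamma)$ by (2). Above the threshold, (11) follows from $U(z')\le U(z)$ and uniform convergence.

If a launch from $z$ reaches $D^c$, then $V(z)\ge V^-$. Such points are at a positive distance from $K$, so $U_\delta(z)=\ell$.

*Step 3: extension off the valley.* Let $\varphi\ge0$ be smooth, compactly supported in $\mathcal M\cap D$, and equal to $1$ on the support of $U_\delta-\ell$. Near $\mathcal M$, set

$$W_0(x)=U_\delta(z)+K_1\varphi(z)N(x).$$

Cut off $W_0-\ell$ in $|y|$, so that $W_0$ is smooth on $\mathbb R^d$ and equals $\ell$ outside $D$. By (5) and (6), near $\mathcal M$,

$$W_0(G(x))-W_0(x)=\nabla U_\delta\cdot Q_z(y)-K_1\varphi(z)|(I-M^2)y|^2+O(|y|^3).$$

If $z\in\Gamma$ and $y$ is parallel to $u$, the first term is at most $C\varepsilon_1|y|^2<\frac12\varepsilon_0|\nabla^2g(z)y|^2$. By compactness, for large $K_1$ the first two terms together are at most $\frac12\varepsilon_0|\nabla^2g(z)y|^2$, for all $z$ and $y$. Hence $W_0\circ G-W_0\le\varepsilon_0q$ on $\bar D\cap\{q\le\rho\}$, for some $\rho>0$.

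Put $W=W_0+3\varepsilon_0\Phi$. Property (B1) follows from Assumption 2. By (11) and the last observation of Step 2, each sum in (B2) is at most $-\varepsilon_0m(\gamma)$.

On $\mathcal M$ we have $W=U_\delta+3\varepsilon_0\Phi$ and $\nabla W=\nabla U_\delta+3\varepsilon_0\nabla\Phi$. Also $U\le\varepsilon/2$ on the support of $\omega$. For small $\varepsilon_0$ and $\delta$, these facts give (B3), and with (8) they give (B4). ∎

**Proof of Proposition 7.** Take $W$ from Lemma 6 and $\delta$ from Lemma 12. Let $\mathcal T=D\cap\{q\le\delta\}$ and $n=\lceil\eta^{-1/8}\rceil$.

Kill the chain at the first step with $|\zeta_k|>\eta^{-2/3}$, and give killed trajectories weight zero in all expectations. Killing within $e^{C/\eta}$ steps has vanishing probability. Before killing, $|x_{k+1}-G(x_k)|\le C\eta^{1/3}\le\delta^2$.

Start at $x\in\mathcal T$ with $W(x)<\ell-2\varepsilon$. By (B3), such points are at a positive distance from $D^c$. Run one *block*, up to the time

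$$\nu=\tau\wedge\min\{k\ge n:x_k\in\mathcal T\}.$$

Each step from $D\setminus\mathcal T$ lowers $\Phi$ by at least $\delta/2$, so $\nu\le2n$ for small $\eta$. Put $m=\sum_{k<\nu}q(x_k)$. Lemma 12 gives

$$\frac{W(x_\nu)-W(x)}\eta\le-\frac{\varepsilon_0m}\eta+\sum_{k<\nu}\Delta_k,\tag{12}$$

where

$$\Delta_k=\frac{W(x_{k+1})-W(G(x_k))}\eta\le C(1+|\zeta_k|).$$

Let $J(x)=\mathbb E_x\exp\big((W(x_\nu)-W(x))/\eta\big)$. By (12), $J(x)\le e^{Cn}$.

We claim that $J(x)\le1$ if also $W(x)\ge2\varepsilon$, uniformly for small $\eta$. The event $\{m\ge\sqrt\eta\}$ contributes at most $\exp(Cn-\varepsilon_0\eta^{-1/2})=o(1)$.

On $\{m<\sqrt\eta\}$, every step has length $O(\eta^{1/4})$. So $\nu=n$, and the block stays in a ball $B$ of radius $C\eta^{1/8}$ around the point $z\in\mathcal M$ nearest to $x$. With $p=\nabla W(z)$, we then have

$$\Delta_k\le p\cdot\big(-\nabla r(z)+\Sigma(z)^{1/2}\zeta_k\big)+o(1)(1+|\zeta_k|).\tag{13}$$

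Condition on $\zeta_1,\dots,\zeta_{n-1}$. On $B$, the corresponding SGD maps have derivatives within $o(1)$ of $M(z)$. By Lemma 13, the block can stay in $B$ only if $x_1$ lies in a set $E$ of volume at most $Ce^{-(n-1)(\chi(z)-c/2)}$, where $c$ is the constant in (B4). The Gaussian density of $x_1$ gives

$$\mathbb E\big[e^{C(1+|\zeta_0|)};\,x_1\in E\big]\le C\eta^{-d}\operatorname{vol}(E).$$

Now integrate the exponential of (13) over $\zeta_1,\dots,\zeta_{n-1}$. The event $\{m<\sqrt\eta\}$ contributes at most

$$C\eta^{-d}\exp\big((n-1)\,[H(z,p)-\chi(z)+c/2+o(1)]\big).$$

This is $o(1)$ by (B4), which proves the claim.

Run successive blocks from $x_0$, and stop at the first block end where $W\ge\ell-2\varepsilon$. This happens no later than $\tau$. Initially $e^{W/\eta}\le e^{2\varepsilon/\eta}$, and each block raises its expectation by at most $e^{2\varepsilon/\eta+Cn}$. By Markov's inequality, stopping within $j$ blocks has probability at most

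$$(j+1)\,e^{(4\varepsilon-\ell)/\eta+Cn}.$$

Take $j=\lceil e^{(\ell-5\varepsilon)/\eta}\rceil$, where we may assume $\ell\ge5\varepsilon$. ∎

**Proof of Theorem 3.** For $\ell>V^+$, Proposition 5 and the Markov property give $\mathbb E\tau\le(T/\eta)e^{\ell/\eta}$. Markov's inequality gives the upper bound in probability. Proposition 7 gives the lower bound in probability, and hence in expectation. If $V^-=0$, the lower bounds are trivial. ∎

### B.2 Helper Lemmas

**Lemma 10 (tracking).** Fix finitely many arcs of total action $I$. Suppose that a sequence $(\bar x_k)$ with $\bar x_0=x_0$ consists of their samples $\phi(0),\phi(\eta),\dots$, together with other steps of total price at most $\varepsilon$. Then, uniformly over such sequences,

$$\mathbb P\big(\max_k|x_k-\bar x_k|\le\eta^{3/4}\big)\ge\exp\big(-(I+C\varepsilon+o(1))/\eta\big),$$

where $C$ depends only on $g$, $r$ and $\Sigma$.

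*Proof.* Write $x_k=\bar x_k+\eta\xi_k$ and $v_k=(\bar x_{k+1}-G(\bar x_k))/\eta$. The density of $(\xi_k)_{k\ge1}$ is $\prod_kp_k$, where $p_k$ is the $\mathcal N(0,\Sigma(x_k))$ density evaluated at

$$n_k=v_k+\nabla r(\bar x_k)+\xi_{k+1}-M(\bar x_k)\xi_k+O\big(\eta(1+|\xi_k|^2)\big).$$

We construct a Gaussian law $\mathbb Q$ for $(\xi_k)$ and bound its relative entropy.

Fix a small $\delta>0$. Split the arcs into finitely many pieces on which $\phi$ and $\dot\phi$ vary by at most $\delta$. On one piece, freeze $\dot\phi$ and all coefficients at one point. Put $n^*=\Sigma A^{-1}(\dot\phi-b)$. Then $\frac12n^{*\top}\Sigma^{-1}n^*$ is the first term of (3). The vector $n^*-\dot\phi-\nabla r$ is normal to $\mathcal M$, so it equals $(I-M)\bar\xi$ for some $\bar\xi$.

Choose $\delta'\in[\delta,2\delta]$ such that the eigenvalue moduli of $M'=(1-\delta')M$ differ from $1$ by at least $\delta/(8d)$. Superscripts $-$ and $+$ denote the contracting and expanding components for $M'$.

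Number the indices of the piece $1,\dots,n$, and set $\xi_k=\bar\xi+\tilde\xi_k$, where

$$\tilde\xi_{k+1}=M'\tilde\xi_k+\theta_k .$$

Here the $\theta_k\sim\mathcal N(0,\Sigma)$ are independent, and $\tilde\xi_1^-$ and $\tilde\xi_n^+$ are independent standard normal vectors. The contracting part is solved forward and the expanding part backward. Thus $\mathbb E|\tilde\xi_k|^2\le C/\delta$.

The linear map $(\tilde\xi_k)\mapsto(\tilde\xi_1^-,\theta_1,\dots,\theta_{n-1},\tilde\xi_n^+)$ is block triangular on each component. Its determinant has modulus $|\det M'^{+}|^{n-1}\le e^{(n-1)\chi}$. With $h_\Sigma=\frac12\log\det(2\pi e\Sigma)$, the differential entropy of the piece is therefore at least $(n-1)(h_\Sigma-\chi)$.

For steps inside the piece and small $\eta$, we have $n_k=n^*+\theta_k+O_{L^2}(\sqrt\delta)$. Hence

$$\mathbb E_{\mathbb Q}[-\log p_k]=\tfrac12n^{*\top}\Sigma^{-1}n^*+h_\Sigma+O(\sqrt\delta).$$

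Make the pieces independent, and let all remaining $\xi_k$ with $k\ge1$ be independent standard normal vectors. Each remaining step contributes at most $C(1+|v_k|^2)$. The boundedly many steps adjacent to the ends of pieces contribute a further $O_\delta(1)$. Summing,

$$\eta\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le I+C\varepsilon+O(\sqrt\delta)+o(1).$$

The event $E=\{\max_k|\xi_k|\le\eta^{-1/4}\}$ has $\mathbb Q(E)\to1$. Apply the entropy inequality

$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2,$$

and let $\delta\to0$ after $\eta\to0$. ∎

**Lemma 11 (joining an orbit to the valley).** Let $\gamma_0,\dots,\gamma_n$ be an orbit in $D'$, with $n=\lceil\eta^{-7/8}\rceil$. There is a sequence from $\gamma_0$ to a point of $\mathcal M$, and one from a point of $\mathcal M$ to $\gamma_n$, each of price $O(\eta^{1/8})$. Both points of $\mathcal M$ are within $o(1)$ of the orbit. The bounds are uniform over orbits.

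*Proof.* The mass of the orbit is bounded. So some stretch of $l=\lceil\eta^{-1/4}\rceil$ steps has mass $O(\eta^{5/8})$. On that stretch, replace $\gamma_j=z_j+y_j$ by $\bar x_j=z_j+\theta_jy_j$, where $\theta_j$ runs linearly from $1$ to $0$, or from $0$ to $1$.

By (5), $|\bar x_{j+1}-G(\bar x_j)|\le C(|y_j|/l+|y_j|^2)$. Follow the orbit before the stretch in the first case, and after it in the second. The price is at most

$$\eta n+C\eta^{-1}\big(l^{-2}\eta^{5/8}+\eta^{5/4}\big)=O(\eta^{1/8}).\qquad∎$$

**Lemma 12 (approximate orbits).** Assume (B1) and (B2). There is $\delta>0$ with the following property. Suppose that

- $x_j\in\bar D$ and $|x_{j+1}-G(x_j)|\le\delta^2$ for $0\le j<n$;
- $q(x_0)\le\delta$;
- either $q(x_n)\le\delta$ or $x_n\notin D$.

Then $\sum_{j<n}\psi(x_j)\le0$.

*Proof.* Suppose there are counterexamples with $\delta\to0$. Splitting at the times when $q\le\delta$, we may assume that $q(x_j)>\delta$ for $0<j<n$. For these indices and small $\delta$, we have $\Phi(x_{j+1})\le\Phi(x_j)-q(x_j)/2$. So the number of *bad* indices $j<n$, those with $q(x_j)>\rho$, is bounded.

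Pass to a subsequence along which the bad indices form finitely many clusters. Index differences are constant within a cluster and diverge between clusters. Recentered at one cluster, the sequences converge along a further subsequence to a nonconstant orbit.

This orbit is infinite backward, since otherwise it would start at a fixed point. By Lemma 2 it comes from a point of $\mathcal M$. In the forward direction it is infinite in $\bar D$, or ends at a fixed point in $\bar D$, or ends outside $D$. It is therefore a catapult or a launch covered by (B2).

Hence some finite window containing the cluster has a negative sum of $\psi$ in the limit, and so also far along the subsequence. The windows of different clusters are eventually disjoint. Outside them, $\psi\le0$ by (B1). The total sum is thus nonpositive, a contradiction. ∎

**Lemma 13 (volume).** For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property, for all $z\in\mathcal M$. Let $T_1,\dots,T_n$ be $C^1$ maps on a ball $B$ of radius at most $1$, with $\|DT_j-M(z)\|\le\delta$. Then the points of $B$ whose successive images all lie in $B$ form a set of volume at most $Ce^{-n(\chi(z)-\varepsilon)}$.

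*Proof.* Choose an interval $(\alpha,\beta)\subset(1,1+\varepsilon/(2d))$ of length $\varepsilon/(2d(d+1))$ that contains no eigenvalue modulus of $M=M(z)$. Let $E^+$ and $E^-$ be the spectral subspaces with moduli at least $\beta$ and at most $\alpha$. Then

$$\log\big|\det M|_{E^+}\big|\ge\chi(z)-\varepsilon/2 .$$

If $E^+=\{0\}$, the claim is trivial.

For small $\delta$, every matrix within $\delta$ of $M$ maps nonzero vectors of the cone $\{|v^-|\le|v^+|\}$ to nonzero vectors of that cone. Since $B$ is convex, each $T_j$ does the same to differences of points. On each slice parallel to $E^+$, the map $x\mapsto(T_n\circ\dots\circ T_1(x))^+$ is therefore injective on the surviving points.

By cone invariance, the derivative of this map is a product of $n$ matrices of the form $M|_{E^+}+O(\delta)$. Its Jacobian is thus at least $e^{n(\chi(z)-\varepsilon)}$, while its image lies in a unit ball. The change of variables formula and Fubini's theorem give the bound. ∎

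## Appendix C Explicit Escape Laws

**Proof of Theorem 8.** Assumption 2 holds near $z_*$ by Lemma 1. Since $b(z_*)\ne0$, nearby rest points are critical points of $r|_\Gamma$. Nondegeneracy then gives Assumption 3.

*Confinement.* Let $|w|$ denote the distance from $w$ to $z_*$, and define the $C^1$ function

$$\Psi(s,w)=r(0,w)-r(z_*)+s^2+(s_+)^2\asymp|w|^2+s^2 .$$

By Lemma 2, all catapults from near $z_*$ are small. They change $\Psi$ by $-s^2+O\big(s^2(|w|+s)\big)\le0$.

Near $z_*$, the quantity $b\cdot\nabla s$ is bounded below by a positive constant. Hence

$$b\cdot\nabla\Psi\le-c(|w|^2+|s|)\quad(s\le0),\qquad b\cdot\nabla\Psi\le-c|w|^2+Cs\quad(s>0).$$

Also $\chi\ge cs_+$ and $|\nabla\Psi|^2\le C(|w|^2+s^2)$. So $H(z,\theta\nabla\Psi)\le\chi$ near $z_*$, for a small fixed $\theta>0$. By Legendre duality, the integrand of (3) is at least $\theta\,\frac d{dt}\Psi(\phi)$.

A path from $z_*$ of small action $I$ therefore stays within $C\sqrt I$ of $z_*$, and so do its catapults and launches. In particular, $V^-(B)>0$.

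*Upper bound.* Let $\kappa=|\nabla\lambda(z_*)|$. Within distance $O(\sqrt h)$ of $z_*$,

$$b\cdot\nabla s=\mu\kappa\big(1+O(\sqrt h)\big),\qquad \chi=\kappa s_+\big(1+O(\sqrt h)\big).\tag{14}$$

Follow $\dot\phi=b(\phi)$ from $z_*$ to depth $s_h=\sqrt{h/2}+Ch$. By (2), for large $C$ a launch from there leaves $\bar D_h$. By (14), the action is

$$\big(1+O(\sqrt h)\big)\int_0^{s_h}\frac{s}{\mu}\,ds=\frac h{4\mu}+O(h^{3/2}).$$

*Lower bound.* A path of action $O(h)$ stays within $O(\sqrt h)$ of $z_*$. Since $g$ is locally constant on $\mathcal M$, the path can reach $D_h^c$ only by a launch. By (2), the launch starts at a depth $s_1$ with $2s_1^2\ge h-O(h^{3/2})$.

Catapults land in $\{s<0\}$, so the last passage from $s=0$ to $s=s_1$ consists of arcs. Let $p=(1-C\sqrt h)(s/\mu)\nabla s$. For large $C$, (14) gives $H(z,p)\le\chi$ along this passage. Its action is therefore at least

$$\int p\cdot\dot\phi\,dt=(1-C\sqrt h)\frac{s_1^2}{2\mu}\ge\frac h{4\mu}-O(h^{3/2}).\qquad∎$$

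**Proof of Theorem 9.** Near $\bar D$, the valley is the ray $\{t\theta_*\}$. Its normal eigenvalues are $\beta_i/t^2$, so Assumption 1 holds. Assumption 2 holds by Lemma 1.

We have $b=-t\theta_*$, so the only rest point is the edge point $t_0\theta_*$. There $\nabla\lambda=-4\theta_*/t_0$. This gives $4\mu=t_0^2=\beta_1/2$.

The radius never decreases along an orbit. For large $|x|$ we have $\|\nabla^2g\|\le1$ on the segment from $x$ to $G(x)$, so $|x|^2+2g(x)$ does not increase at that step. Hence all launches from radii in $[t_1,t_0]$ stay within some radius $R_1\ge t_0$ that does not depend on $R$. There are no launches from larger radii.

The least action per unit length of inward motion at radius $t$ is

$$\min_{v>0}\frac1v\Big[\frac{(v-t)^2}{2\sigma^2}+\chi(t)\Big]=\frac{2\chi(t)}{t+\sqrt{t^2+2\sigma^2\chi(t)}}.$$

It is attained at the continuous positive speed $v=\sqrt{t^2+2\sigma^2\chi(t)}$.

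A path that exits by a launch, or at the inner boundary, must descend to a radius at most $t^\pm$. It can descend only along arcs, so its action is at least the stated integral. Direct descent at the optimal speed, followed by a launch or by an exit at $t_1$, approaches that value.

The only other exit is along the ray through $[R_1,R]$. Outward motion costs at least $2t/\sigma^2$ per unit length, so this exit costs at least $(R^2-R_1^2)/\sigma^2$. For large $R$ this exceeds the stated integral. The limit as $\sigma\to0$ follows by monotone convergence. ∎
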